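\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\widetilde{a}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\keywords{Robust control, simultaneous stabilisation, sensor location, $\nu$-metric}
\subjclass[2010]{Primary 93D21; Secondary 93C20, 93B36, 30E05}
\title[]{The best decay rate for the diffusion equation with boundary control and an uncertain point of observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the diffusion equation on $[0,1]$, insulated at one end and flux-controlled at the other, let $\Gamma(I)$ be the best decay rate that one linear time-invariant controller can guarantee when a point sensor is known only to lie in an interval $I$. We determine $\Gamma([0,1])$ exactly. Among intervals of length $\eps$, the best value of $\Gamma(I)$ is of order $\eps^{-4/3}$, and this order is reached near the insulated end. For almost every $a$, as $I$ shrinks to $a$, $\Gamma(I)$ is asymptotic to an explicit multiple of $\log^2(1/\eps)$, and the fraction of it certified by the unweighted $\nu$-metric test tends to $(1+a)^2/4$.
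\end{abstract}

\maketitle

\section{Introduction}

\noindent Our aim is to find out how fast a rod can be cooled by feedback when the position of the thermometer is not known precisely.

A rod which is insulated at $0$, heated at $1$, and observed at $a\in[0,1]$ has the transfer function
$$
p_a(s)=\frac{\cosh(a\sqrt s)}{\sqrt s\,\sinh\sqrt s}.
$$
For $\gamma>0$, let $\Pi_\gamma:=\{s\in\mC:\re s>-\gamma\}$. A function is called \emph{real} if it commutes with complex conjugation. A controller $c$, that is, a real meromorphic function in $\Pi_\gamma$, \emph{$\gamma$-stabilises} a plant $p$ if
$$
H(p,c):=\frac{1}{1-pc}\begin{bmatrix}-pc&p\\-c&1\end{bmatrix}\in H^\infty(\Pi_\gamma)^{2\times2}.
$$
Throughout, $I=[b-\eps,b]\subset[0,1]$ is an interval of length $\eps>0$. We call $\gamma$ \emph{attainable} for $I$ if one controller $\gamma$-stabilises $p_a$ for all $a\in I$, and set
$$
\Gamma(I):=\sup\{\gamma>0:\gamma\text{ is attainable for }I\}.
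$$
We will see that proper rational controllers give the same supremum.

\medskip
\noindent{\bf Motivation.} Vinnicombe's $\nu$-metric \cite{Vin} was extended to infinite-dimensional systems in \cite{BalSas}. In \cite{Sas}, Sasane estimated and computed the $\nu$-distance between $p_a$ and $p_{\ta}$, in order to quantify the sensor displacement that a controller tolerates. This yields a sufficient condition, which also guards against many plants that do not arise by moving the sensor. It leaves open what the best controller actually tolerates, where the sensor should be put, and how much the $\nu$-metric loses. We address these three questions.

\medskip
\noindent{\bf Contributions.} For $M\ge1$, let
\begin{equation}\label{eq_lambda}
\lambda(M):=\frac{2}{M+1}\int_0^{\pi/2}\sqrt{1+M\sec\varphi}\;d\varphi,
\end{equation}
and consider the equation
\begin{equation}\label{eq_M}
2\int_0^{\pi/2}\!\!\sqrt{1+\sqrt{M^2+(M^2-1)\tan^2\varphi}}\;d\varphi-\lambda(M)\sqrt{M^2-1}=\frac{\pi}{\sqrt2}.
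\end{equation}
\begin{itemize}
\item Equation \eqref{eq_M} has a unique root $M_*>1$. With $\lambda_*:=\lambda(M_*)$,
$$
\Gamma([0,b])=\lambda_*^2/b^2\qquad\text{for }\lambda_*/\pi\le b\le1
$$
(Theorem~\ref{thm_exact}). Numerically, $\Gamma([0,1])\approx4.338$. This is well below $\pi^2$, the first rate at which an unobservable mode interferes.

\item There is an absolute constant $C$ such that for every $I$,
$$
C^{-1}\min\{\eps^{-4/3},b^{-2}\}\le\Gamma(I)\le C\min\{\eps^{-4/3},\,b^{-2}+\log^2\eps\}
$$
(Theorem~\ref{thm_layer}). So the best rate available with positioning accuracy $\eps$ is of order $\eps^{-4/3}$. Reaching this order requires the sensor to be within $O(\eps^{2/3})$ of the end \emph{farthest} from the actuator.

\item Let $\psi:=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)$. If $a\in(0,1]$ satisfies an arithmetic condition, which holds for almost all $a$ and for $a=1$, then
$$
\Gamma(I)\sim\Big(\frac{\log(1/\eps)}{(1+a)\psi}\Big)^2\qquad(a\in I,\ \eps\to0)
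$$
(Theorem~\ref{thm_interior}).

\item For the same $a$, the unweighted $\nu$-metric test certifies asymptotically the fraction $(1+a)^2/4$ of this rate. For no nominal position does it certify more than $C\log^2(2/\eps)$, so it misses the $\eps^{-4/3}$ law (Theorem~\ref{thm_nu}).
\end{itemize}
All results concern linear time-invariant controllers and a sensor at rest. We do not determine the constant in the $\eps^{-4/3}$ law, or the exact value of $\Gamma(I)$ for a general $I$.

\smallskip
The closest earlier works known to us are the following.

Tannenbaum \cite{Tan} solved the stabilisation problem with an uncertain \emph{gain}, by conformal mapping and Nevanlinna--Pick interpolation.

For an uncertain \emph{delay}, Middleton and Miller \cite{MidMil} found bounds on the achievable margin which are exact in some cases, such as the value $2/\rho$ for a minimum phase plant whose only unstable pole is $\rho>0$. They deform the uncertainty until it produces an unstable cancellation. We use this idea for the upper bound in Theorem~\ref{thm_exact}.

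Ringh, Karlsson and Lindquist \cite{RKL} recast robust stabilisation as interpolation with a frequency-dependent forbidden set, gave sufficient conditions, and asked which such problems can be solved analytically. Section~\ref{S3} contains a reformulation of this type, and Section~\ref{S4} solves an instance in which the forbidden set is a spiral arc.

For \emph{three plants}, the reduction by cross-ratios to value distribution theory is explained in \cite{Blo,Ere}, and an exact threshold for the Belgian chocolate problem is given in the recent preprint \cite{JWY}. We use the cross-ratio in Section~\ref{S5}, along with an argument that uses the whole continuum of plants.

For a \emph{known} sensor, finite-dimensional controllers for parabolic systems are constructed, for example, in \cite{KatFri,NatPau}. The role of the arithmetic of the sensor position in observability goes back to Dolecki \cite{Dol}.

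\smallskip
The remaining sections are arranged as follows.
\begin{itemize}
\item Section~\ref{S2} recalls the $\nu$-metric and proves three lemmas.
\item Section~\ref{S3} turns the control problem into an avoidance problem.
\item Sections~\ref{S4}, \ref{S5} and \ref{S6} treat long intervals, the best placement of a short interval, and intervals shrinking to a fixed point.
\end{itemize}

\section{The $\nu$-metric and function theory in a half-plane}\label{S2}

\noindent We always write $z:=\sqrt s$ for the principal root, and $x:=\re z\ge0$. The letter $C$ denotes positive absolute constants, which may change from line to line, and $\Delta(u,r)$ is the open disc with centre $u$ and radius $r$. From $2x^2=|s|+\re s$ we get
\begin{equation}\label{eq_x}
x\le\re\sqrt{s+\gamma}\le x+\sqrt\gamma\ \text{ in }\mC,\qquad |s|\le2x^2+\gamma\ \text{ in }\overline{\Pi_\gamma}.
\end{equation}

Let $A_\gamma$ be the algebra of holomorphic functions in $\Pi_\gamma$ which extend continuously to $\overline{\Pi_\gamma}\cup\{\infty\}$. It is a copy of the disc algebra. Our plants have coprime factorisations over $A_\gamma$, and for such plants $p=n/d$ and $\widetilde p=\widetilde n/\widetilde d$, the $\nu$-metric is
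$$
d_\gamma(p,\widetilde p)=\sup_{\re s=-\gamma}\frac{|p-\widetilde p|}{\sqrt{1+|p|^2}\sqrt{1+|\widetilde p|^2}},
$$
provided that $\overline n\widetilde n+\overline d\widetilde d$ has no zeros on $\partial\Pi_\gamma\cup\{\infty\}$ and has winding number $0$ there. Otherwise $d_\gamma(p,\widetilde p)=1$. The stability margin is $\mu_\gamma(p,c):=1/\sup_{\Pi_\gamma}\|H(p,c)\|$ if $c$ $\gamma$-stabilises $p$, and $0$ if not. If $d_\gamma(p,\widetilde p)<\mu_\gamma(p,c)$, then $c$ $\gamma$-stabilises $\widetilde p$; see \cite{Vin,BalSas} and \cite[\S\S1--2]{Sas}. So the best rate which the $\nu$-metric certifies from a nominal position $a\in I$ is
$$
\Gamma_\nu(a,I):=\sup\{\gamma>0:\exists\,c\ \forall\,\ta\in I,\ d_\gamma(p_a,p_{\ta})<\mu_\gamma(p_a,c)\}\le\Gamma(I),
$$
where $\sup\emptyset:=0$.

We use two classical theorems. By Schottky's theorem \cite[Chapter~1]{Ahl}, a holomorphic function in $\Delta(u,r)$ omitting $0$ and $1$ is bounded in $\Delta(u,r/2)$ by a constant depending only on a bound for its value at $u$. By the Beurling--Rudin theorem \cite[Chapter~6]{Hof}, the closed ideal generated by an outer function in the disc algebra consists of all elements vanishing on its zero set.

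\begin{lemma}\label{lem_schottky}
There is an absolute constant $C_0\ge1$ with the following property. Let $U,g_1,g_2$ be holomorphic in $\Delta(u,r)$, with $|g_i-1|\le\frac1{10}$, $Ug_1\ne1$ and $Ug_2\ne2$ everywhere. If $|U(u)|\le1$, then $|U|\le C_0$ in $\Delta(u,r/2)$.
\end{lemma}
\begin{proof}
We have $\frac23\le|2/g_2-1/g_1|\le\frac43$. Apply Schottky's theorem to $(U-1/g_1)/(2/g_2-1/g_1)$.
\end{proof}

\begin{lemma}\label{lem_lift}
Let $X,Y:\Pi_\gamma\to\mC\setminus\{0,1\}$ be real and holomorphic. Let $B$ be a nonconstant finite Blaschke product of $\Pi_\gamma$ with simple real zeros, at which $X=Y$. Then for real $\tau>-\gamma$, the hyperbolic distance $\rho$ $($of curvature $-1)$ between $X(\tau)$ and $Y(\tau)$ in $\mC\setminus\{0,1\}$ satisfies $\tanh(\rho/2)\le2|B(\tau)|$.
\end{lemma}
\begin{proof}
Both functions map $(-\gamma,\infty)$ into the same component of $\mR\setminus\{0,1\}$. Take a universal covering of $\mC\setminus\{0,1\}$ by the unit disc, and a continuous section over this component which sends $Y(\tau)$ to $0$. Lift $X,Y$ to maps $\widetilde X,\widetilde Y$ into the disc, using this section along $(-\gamma,\infty)$. The lifts agree at the zeros of $B$, so $|\widetilde X-\widetilde Y|\le2|B|$. Hence $\tanh(\rho/2)\le|\widetilde X(\tau)|\le2|B(\tau)|$.
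\end{proof}

\begin{lemma}\label{lem_psi}
There is a real function $\Psi$, holomorphic in $\Pi_1$ and continuous in $\overline{\Pi_1}$, which is positive and increasing on $(-1,\infty)$, has $\Psi(0)=\psi$, and is such that for $K>0$ the function $\Psi_K(s):=K\Psi(s/K^2)$ satisfies
$$
x\le\re\Psi_K\le x+K\ \text{ in }\Pi_{K^2},\qquad\re\Psi_K=x\ \text{ on }\partial\Pi_{K^2}.
$$
\end{lemma}
\begin{proof}
Let $\re\Psi$ be the Poisson integral of the boundary values of $x$,
$$
\rho(\omega):=\re\sqrt{-1+i\omega}=\big(\tfrac12(\sqrt{1+\omega^2}-1)\big)^{1/2}.
$$
As $\rho$ is even and Lipschitz, $\Psi$ can be taken real, and it is continuous up to the boundary. The function $\re\sqrt{s+1}$ is the Poisson integral of its boundary values, while $x-\re\sqrt{s+1}$ is subharmonic with values in $[-1,0]$. So $x\le\re\Psi\le\re\sqrt{s+1}\le x+1$, and the claims for $\Psi_K$ follow by scaling. Finally, $\Psi(-1+h)=\frac2\pi\int_0^\infty\frac{\rho(hy)}{1+y^2}dy$ increases with $h>0$, and substituting $y=\sinh u$ gives $\Psi(0)=\frac2\pi\int_0^\infty\frac{\sinh(u/2)}{\cosh u}du=\psi$.
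\end{proof}

\section{Control system}\label{S3}

\noindent As in \cite{Sas}, the temperature $w(\xi,t)$, the input $u$ and the output $y$ satisfy
$$
w_t=w_{\xi\xi}\ \ (0<\xi<1),\qquad w_\xi(0,t)=0,\quad w_\xi(1,t)=u(t),\qquad y(t)=w(a,t).
$$
We write $p_a=N_a/D$, with the entire functions
$$
N_a(s):=\cosh(az),\qquad D(s):=z\sinh z.
$$
The zeros $s_j:=-\pi^2j^2$ ($j\ge0$) of $D$ will be called \emph{nodes}. We have $N_a(s_j)=\cos(\pi ja)$, $D'(0)=1$, and $D'(s_j)=(-1)^j/2$ for $j\ge1$. Also,
\begin{equation}\label{eq_sinh}
|\sinh z|\ge C^{-1}\min\{1,\dist(z,i\pi\mZ)\}\,e^x.
\end{equation}
Call $\kappa\ge6$ \emph{admissible} if $\dist(\kappa,\pi\mZ)\ge\frac12$. On the line $L_\kappa:=\partial\Pi_{\kappa^2}$ we have $(\im z)^2=\kappa^2+x^2$. So for admissible $\kappa$,
\begin{equation}\label{eq_line}
|D|\ge C^{-1}|z|e^x\quad\text{and}\quad|s+2\kappa^2|=|s|\qquad\text{on }L_\kappa.
\end{equation}

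\noindent{\bf Relation to the control problem.} Adding a reaction term $\gamma w$ to the equation replaces $p_a(s)$ by $p_a(s-\gamma)$. Thus $\Gamma(I)$ is also the critical reaction coefficient for stabilising $w_t=w_{\xi\xi}+\gamma w$ with a sensor somewhere in $I$. The next two propositions eliminate the controller from the problem.

\begin{proposition}\label{prop_nec}
Let $c$ $\gamma$-stabilise $p_a$ for all $a\in I$, and let $f:=D/c$. Then $f$ vanishes at the nodes in $\Pi_\gamma$, and $f(s)\neq N_a(s)$ for all $s\in\Pi_\gamma$ and $a\in I$. Consequently, for $a\in I$,
$$
V_a:=1/(f-N_a)
$$
is real and holomorphic in $\Pi_\gamma$, $V_aN_a=-1$ at these nodes, and $V_a(N_{\ta}-N_a)$ omits the value $1$ for each $\ta\in I$. Moreover, $DV_a=c/(1-p_ac)$ is bounded.
\end{proposition}
\begin{proof}
As $p_a$ has a pole at $0$, $c\not\equiv0$. Given a node $s_j\in\Pi_\gamma$, all but finitely many $a\in I$ satisfy $N_a(s_j)\ne0$. For such an $a$, holomorphy of $p_a/(1-p_ac)=p_af/(f-N_a)$ forces $f(s_j)=0$.

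Since $c/(1-p_ac)=D/(f-N_a)$ is holomorphic, $f-N_a$ can vanish only at nodes. Suppose that it vanishes at $s_j$. Take $\ta\in I$ near $a$ with $N_{\ta}(s_j)\neq0$. By Hurwitz's theorem, $f-N_{\ta}$ has a zero near $s_j$. This zero is not a node, a contradiction. The remaining claims follow from $1-V_a(N_{\ta}-N_a)=(f-N_{\ta})/(f-N_a)$.
\end{proof}

\begin{proposition}\label{prop_suf}
Let $a\in I$, and let $V$ be real and holomorphic in $\Pi_\gamma$. Suppose that
\begin{enumerate}
\item $VN_a=-1$ at the nodes in $\Pi_\gamma$,
\item $V(N_{\ta}-N_a)$ omits the value $1$ in $\Pi_\gamma$ for each $\ta\in I$,
\item $|V|e^{bx}\to0$ as $s\to\infty$ in $\Pi_\gamma$.
\end{enumerate}
Then for each $\gamma'\in(0,\gamma)$, a proper real rational controller $\gamma'$-stabilises all $p_{\ta}$, $\ta\in I$. In particular, $\Gamma(I)\ge\gamma$.
\end{proposition}
\begin{proof}
Increasing $\gamma'$, we may assume that $-\gamma'$ is not a node. Put
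$$
A:=A_{\gamma'},\qquad r:=\sqrt{s+\gamma},\qquad P:=\prod_{s_j>-\gamma'}\frac{s-s_j}{s+\gamma}.
$$
By (2), (3) and compactness, $|1-V(N_{\ta}-N_a)|$ has a positive lower bound on $\overline{\Pi_{\gamma'}}\times I$.

Choose a real polynomial $h$ with $he^{-2r}=V$ at the zeros of $P$. By (3) and \eqref{eq_x}, $(V-he^{-2r})e^{br}/P$ belongs to $A$ and vanishes at $\infty$. The function $e^{-(2-b)r}\in A$ is outer and vanishes only at $\infty$. By the Beurling--Rudin theorem, we can choose $g\in A$ so that
$$
\widetilde V:=(h+Pg)e^{-2r}
$$
makes $\|(V-\widetilde V)e^{br}\|_\infty$ as small as we like. Symmetrising, we may take $g$ real. As $|N_{\ta}|\le|e^{br}|$, we can thus arrange that $\chi_{\ta}:=1-\widetilde V(N_{\ta}-N_a)$ is bounded away from $0$, uniformly in $\ta\in I$.

Now $X:=D\widetilde V/P$ and $Y:=(1+N_a\widetilde V)/P$ belong to $A$, $Y(\infty)=1$, and $\chi_{\ta}=PY-(Pp_{\ta})X$. The functions $Pp_{\ta}$ form a bounded subset of $A$. So $PY-(Pp_{\ta})X$ stays invertible in $A$, for all $\ta\in I$, when $X,Y$ are replaced by sufficiently close real rational elements of $A$. Then $c:=X/Y$ is proper, and each entry of $H(p_{\ta},c)$ is an element of $A$ divided by this invertible element.
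\end{proof}

\noindent The function $V_a$ of Proposition~\ref{prop_nec} satisfies (1)--(3). Hence restricting to proper rational controllers does not change $\Gamma(I)$.

\section{Computation of $\Gamma([0,b])$ for long intervals}\label{S4}

\noindent We construct a function which avoids the arc $\{N_a(s):0\le a\le\lambda\}$ for $s\in\Pi_1$, but lies on it for $s\in\partial\Pi_1$. The first property produces controllers, and the second shows that they cannot be improved.

For $M>1$, write $\sigma=\sqrt{M^2+v^2}$ and $\lambda=\lambda(M)$, and define
$$
J(t):=2\int_0^\infty\frac{\sqrt{1+\sigma}}{\sigma^2-t}\,dv,\qquad t\in\mC\setminus[M^2,\infty).
$$
The substitutions $v=M\tan\varphi$ and $v=\sqrt{M^2-1}\tan\varphi$ turn \eqref{eq_lambda} and \eqref{eq_M}, respectively, into
\begin{equation}\label{eq_J}
M(J(0)-\lambda)=\lambda,\qquad\sqrt{M^2-1}\,(J(1)-\lambda)=\pi/\sqrt2.
\end{equation}

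\begin{proposition}\label{prop_root}
The function $\lambda$ decreases strictly from $\pi$ to $0$ on $[1,\infty)$, and \eqref{eq_M} has a root $M>1$.
\end{proposition}
\begin{proof}
For $y\ge1$, $\sqrt{1+My}/(M+1)$ decreases strictly to $0$ for $M\ge1$. The substitution $u=\sqrt2\sin(\varphi/2)$ gives $\lambda(1)=2\int_0^1(1-u^2)^{-1/2}du=\pi$.

The left side of \eqref{eq_M} is continuous in $M$ and equals $\sqrt2\,\pi$ at $M=1$. Replacing $M^2-1$ by $M^2$ in the integral shows that it is at most $\lambda\cdot(M+1-\sqrt{M^2-1})\le2\lambda$, which tends to $0$ as $M\to\infty$.
\end{proof}

Fix any such root. With $\zeta:=s+1$, define for $\re\zeta>-1$
\begin{align*}
E(\zeta)&:=\lambda-2\int_0^\infty\frac{dv}{(\sigma+\zeta)(\sqrt{1+\sigma}+\sqrt{1+\zeta})},\\
F(s)&:=-\cos\Big(E(\zeta)\sqrt{\frac{M^2-\zeta^2}{1+\zeta}}\Big).
\end{align*}
As the cosine is even, $F$ is real and holomorphic in $\Pi_2$.

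\begin{proposition}\label{prop_F}
We have $F(0)=0$, and:
\begin{enumerate}
\item $F(s)\ne N_a(s)$ for all $s\in\Pi_1$ and $a\in[0,\lambda]$;
\item $F(s)=N_{a(s)}(s)$ on $\partial\Pi_1$, for a continuous $a(\cdot):\partial\Pi_1\to[0,\lambda]$;
\item $\log|F(s)|=(\lambda+o(1))x$ as $s\to\infty$ in $\overline{\Pi_1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By symmetry it suffices to work in the closure of the quadrant $Q:=\{\re\zeta>0,\ \im\zeta>0\}$. Let $W:=\sqrt{M^2-\zeta^2}$ and $k:=\sqrt{1-\zeta}$ be the principal roots in $Q$, extended continuously to $\overline Q$. Then $N_a=\cos(ak)$.

\smallskip
\noindent{\em Step 1: A second formula.} We have $\int_0^\infty\frac{dv}{\sigma^2-\zeta^2}=\frac{\pi}{2W}$, and the integrand in $E$ equals $(\sqrt{1+\sigma}-\sqrt{1+\zeta})/(\sigma^2-\zeta^2)$. Hence $F=\cos\theta$, where
\begin{equation}\label{eq_theta}
\theta(\zeta):=\pi-\frac{WE(\zeta)}{\sqrt{1+\zeta}}=\frac{W\,(J(\zeta^2)-\lambda)}{\sqrt{1+\zeta}},
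\end{equation}
the last expression being valid off $[M,\infty)$. By \eqref{eq_J}, $\theta(0)=\lambda$ and $\theta(1)=\pi/2$. In particular, $F(0)=0$.

\smallskip
\noindent{\em Step 2: Real $\zeta$.} For $0\le\zeta<M$ we have $J(\zeta^2)\ge J(0)>\lambda$, and $E(\zeta)\ge E(0)=(\pi-\lambda)/M>0$. For $\zeta\ge M$, $W$ is imaginary. So
\begin{equation}\label{eq_real}
0<\theta<\pi\ \text{ on }[0,M),\qquad\re\theta=\pi\ \text{ on }[M,\infty).
\end{equation}

\noindent{\em Step 3: The function $\alpha:=\theta/k$.} By dominated convergence, $E\to\lambda$ as $\zeta\to\infty$ in $\overline Q$, so that $\alpha\to-\lambda$. Since $F=\cosh(\alpha z)$, this and \eqref{eq_x} give (3). We claim that
\begin{equation}\label{eq_strip}
0<\im\alpha<\im(\pi/k)\qquad\text{in }Q.
\end{equation}
With $t:=\zeta^2$, \eqref{eq_theta} gives
\begin{equation}\label{eq_alpha}
\alpha=\frac{\sqrt{M^2-t}}{\sqrt{1-t}}\,(J(t)-\lambda).
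\end{equation}
Consider the boundary values of the harmonic functions $\im\alpha$ and $\im(\pi/k-\alpha)$. On the positive imaginary axis, $\alpha$ is real and $\im(1/k)>0$. On $[0,1)$ both functions vanish. On $(1,\infty)$ we have $1/k=i/\sqrt{\zeta-1}$, so they equal $\re\theta/\sqrt{\zeta-1}>0$ and $(\pi-\re\theta)/\sqrt{\zeta-1}\ge0$. Both are bounded at infinity, and are $O(|\zeta-1|^{-1/2})$ at the remaining boundary point $1$. The Phragm\'en--Lindel\"of principle and the strong maximum principle give \eqref{eq_strip}.

As a function of $t$, \eqref{eq_alpha} is holomorphic off $[1,\infty)$, real on $(-\infty,1)$, and maps the upper half-plane into itself. So it is strictly increasing on $(-\infty,1)$. It tends to $-\lambda$ at $-\infty$ and equals $\lambda$ at $0$. Thus $|\alpha|\le\lambda$ for imaginary $\zeta$, which proves (2) with $a(s)=|\alpha|$. Also, $\alpha>\lambda$ for $0<\zeta<1$.

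\smallskip
\noindent{\em Step 4: Proof of \textup{(1)}.} If $F=N_a$ at a point of $Q$, then $\alpha=\pm a+2\pi j/k$ there for some $j\in\mZ$, contrary to \eqref{eq_strip}. For $0<\zeta<1$ we have $0\le ak\le\lambda k<\theta<\pi$, so $F<N_a$. For $\zeta\ge1$, \eqref{eq_real} gives $F<1\le N_a$.
\end{proof}

\begin{theorem}\label{thm_exact}
Equation \eqref{eq_M} has exactly one root $M_*>1$. With $\lambda_*:=\lambda(M_*)\in(0,\pi)$, we have
$$
\Gamma([0,b])=\lambda_*^2/b^2\qquad\text{for all }b\in[\lambda_*/\pi,1].
$$
\end{theorem}
\begin{proof}
Take any root $M>1$, and let $\lambda/\pi\le b\le1$. Put $F_\gamma(s):=F(s/\gamma)$.

Let $0<\gamma<\lambda^2/b^2$. Then $\gamma<\pi^2$, so $0$ is the only node in $\Pi_\gamma$. By Proposition~\ref{prop_F}, $F_\gamma$ avoids $N_a$ in $\Pi_\gamma$ for $0\le a\le\lambda/\sqrt\gamma$, and $\log|F_\gamma|\sim\lambda x/\sqrt\gamma$ at infinity. Since $\lambda/\sqrt\gamma>b$, Proposition~\ref{prop_suf} applies with $a=0$ and $V=1/(F_\gamma-1)$. Hence $\Gamma([0,b])\ge\lambda^2/b^2$.

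Suppose now that $\lambda^2/b^2<\gamma<\Gamma([0,b])$. Take $V_0$ from Proposition~\ref{prop_nec}, for an attainable rate larger than $\gamma$. The function
$$
\chi:=1-V_0(F_\gamma-1)
$$
is holomorphic near $\overline{\Pi_\gamma}$. It tends to $1$ at infinity in $\overline{\Pi_\gamma}$, because $DV_0$ is bounded and $\lambda/\sqrt\gamma<1$. On $\partial\Pi_\gamma$ we have $F_\gamma(s)=N_{a(s)}(s)$, with $a(\cdot)$ continuous and $0\le a(s)\le\lambda/\sqrt\gamma<b$. By Proposition~\ref{prop_nec}, the functions
$$
1-V_0(s)\big(N_{\tau a(s)}(s)-1\big),\qquad0\le\tau\le1,
$$
have no zeros on $\partial\Pi_\gamma$, and they tend to $1$ at infinity uniformly in $\tau$. They form a homotopy from $1$ to $\chi$. By the argument principle, $\chi$ has no zeros in $\Pi_\gamma$. But $V_0(0)=-1$ and $F_\gamma(0)=0$ give $\chi(0)=0$, a contradiction.

Thus every root satisfies $\lambda(M)^2=\Gamma([0,1])$. As $\lambda$ is strictly decreasing, the root is unique.
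\end{proof}

\section{Computation of the order of the best rate for short intervals}\label{S5}

\noindent The exponent $4/3$ is suggested by Bode's sensitivity integral \cite{FreLoo}: the shifted unstable poles have a sum of order $\gamma^{3/2}$, and a displacement $\eps$ becomes significant at the frequency $\eps^{-2}$. This is no proof, because the forbidden set at each frequency is only an arc, and a controller may pass around it. We will obtain bounds from Schottky's theorem instead.

Whenever $\gamma=K^2$ is attainable, $f$ and $V_a$ are as in Proposition~\ref{prop_nec}. For $a>0$, put
$$
m_a(s):=z\sinh(az),\qquad\ell_a(s):=|z|+|z\coth(az)|.
$$

\begin{lemma}\label{lem_local}
Let $\gamma$ be attainable, $0<a\in I$, and $\Delta(u,r)\subset\Pi_\gamma$. If
$$
\max\Big\{\frac2\eps,\ 10\sup_{\Delta(u,r)}\ell_a,\ |(m_aV_a)(u)|\Big\}\le\Lambda<\infty,
$$
then $|m_aV_a|\le C_0\Lambda$ in $\Delta(u,r/2)$.
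\end{lemma}
\begin{proof}
Choose $t=\pm1/\Lambda$ with $a+t\in I$. The function
$$
g_t:=\frac{N_{a+t}-N_a}{t\,m_a}=\frac{\sinh(tz)}{tz}+tz\coth(az)\,\frac{\cosh(tz)-1}{(tz)^2}
$$
is holomorphic in the disc, and $|g_t-1|\le|t|\ell_a\le\frac1{10}$ there. The same holds for $g_{t/2}$. By Proposition~\ref{prop_nec}, $U:=t\,m_aV_a$ satisfies $Ug_t\ne1$ and $Ug_{t/2}\ne2$. Now use Lemma~\ref{lem_schottky}.
\end{proof}

\begin{proposition}\label{prop_poly}
There is an absolute integer $q\ge0$ such that if $K\ge10$, $K^2$ is attainable, and $0<a\in I$, then for some admissible $\kappa\in[K-4,K-1]$,
$$
|V_a(s)|\,e^{ax}\le\frac{|s|^q}{a^2\eps}\qquad\text{on }L_\kappa.
$$
\end{proposition}
\begin{proof}
Choose $\kappa\in[K-4,K-1]$ at distance at least $\frac12$ from both $\pi\mZ$ and $\frac\pi a\mZ$. This is possible, since each condition excludes a set of measure at most $1$. Let
$$
Z:=\{-\pi^2j^2/a^2:j\ge1\},\qquad\Omega:=\{s\in\Pi_{K^2}:\dist(s,Z)>1\}.
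$$
We first check that
\begin{equation}\label{eq_ell}
\ell_a(s)\le C(1+|s|)/a\qquad\text{in }\Omega.
\end{equation}
If $i\pi j$ is a point of $i\pi\mZ$ nearest to $az$, then $|\coth(az)|\le C(1+|az-i\pi j|^{-1})$. This settles the case $j=0$. If $j\ne0$, then $\pi|j|\le2a|z|$, and \eqref{eq_ell} follows from
$$
|az-i\pi j|=a\,\frac{|s+\pi^2j^2/a^2|}{|z+i\pi j/a|}\ge\frac a{3|z|}.
$$

Let $s\in L_\kappa$. By symmetry we may assume that $\im s\ge0$. Both $0$ and $s$ are at distance at least $3$ from $Z$ and from $\partial\Pi_{K^2}$. Join them by the polygonal path with vertices $0$, $|s|e^{i\pi/4}$, $s+|s|e^{i\pi/4}$, $s$. A point of this path at arc length $\rho$ from the nearer endpoint is the centre of a disc of radius $(1+\rho)/C$ contained in $\Omega$. So there is a chain of at most $C\log|s|$ discs in $\Omega\cap\Delta(0,C|s|)$, the first centred at $0$ and the last at $s$, such that each centre lies in the concentric half of the preceding disc.

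As $m_a(0)=0$, Lemma~\ref{lem_local} applies to the first disc with $\Lambda=C|s|/(a\eps)$. It then applies to each later disc, with $\Lambda$ multiplied by $C_0$ at each step. Since $|s|\ge36$, we get $|(m_aV_a)(s)|\le|s|^{C}/(a\eps)$. Finally, by \eqref{eq_ell},
$$
e^{ax}\le|\sinh(az)|+|\cosh(az)|=|m_a|\ell_a/|s|\le C|m_a|/a.\qedhere
$$
\end{proof}

\begin{proposition}\label{prop_log}
For every $I$, $\ \Gamma(I)\le C(b^{-2}+\log^2\eps)$.
\end{proposition}
\begin{proof}
Let $K^2$ be attainable with $K\ge10+\pi/b$, and take $\kappa$ from Proposition~\ref{prop_poly} with $a=b$. The function
$$
\frac{(1+N_bV_b)\,e^{\Psi_\kappa}}{D\cdot(s+2\kappa^2)^q}
$$
is bounded and holomorphic in $\Pi_{\kappa^2}$. By \eqref{eq_line}, its modulus is at most $C/(b^2\eps)$ on $L_\kappa$, and hence in $\Pi_{\kappa^2}$. Evaluate it at $-\pi^2/(4b^2)\in[-\kappa^2/4,0)$, where $N_b=0$ and $|D|\le\kappa$. As $1/b\le\kappa$, we obtain $e^{\kappa\Psi(-1/4)}\le C\kappa^{2q+3}/\eps$. So $\kappa\le C(1+\log(1/\eps))$.
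\end{proof}

In the next two proofs we use the Blaschke product of $\Pi_{K^2}$ given by
$$
B(s):=\prod_{s_j>-K^2}\frac{s-s_j}{s+s_j+2K^2}.
$$

\begin{proposition}\label{prop_trap}
If $K^2$ is attainable and $0<K\le1/b$, then $\eps^2K^3\le C$.
\end{proposition}
\begin{proof}
Let $a_1:=b-\eps/2$, $a_2:=b-\eps/4$, $a_3:=b$, and $\tau_0:=L^2/\eps^2$, where $L\ge3$ is an absolute constant chosen below.

\smallskip
\noindent{\em Step 1: $|f(\tau_0)|>N_{a_1}(\tau_0)$, the value $\infty$ being allowed.} Suppose not. Since $DV_b$ is bounded, $|f(\tau)|>N_b(\tau)$ for large real $\tau$. So there is a compact subinterval of $[\tau_0,\infty)$ on which $|f(\tau)|=\cosh(\alpha(\tau)\sqrt\tau)$, where the smooth function $\alpha$ runs from $a_1$ to $a_2$ within $[a_1,a_2]$. As $f$ is real and avoids every $N_a$, $a\in I$, we have $f(\tau)=-\cosh(\alpha(\tau)\sqrt\tau)$ there.

Fix such a $\tau$, and put $a:=\alpha(\tau)\ge\eps/2$. In $\Delta(\tau,\tau/2)$ we have $ax\ge L/\sqrt8\ge1$, so $|\coth(az)|\le2$ and $\ell_a\le4\sqrt\tau$. Also $2/\eps\le\sqrt\tau$, and $|(m_aV_a)(\tau)|=\frac12\sqrt\tau\tanh(a\sqrt\tau)$. Lemma~\ref{lem_local} with $\Lambda=40\sqrt\tau$ shows that
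$$
\frac1{f/N_a-1}=N_aV_a=\frac{\coth(az)}{z}\,m_aV_a
$$
is bounded in $\Delta(\tau,\tau/4)$ by an absolute constant. Its derivative at $\tau$ is $\frac14\alpha'(\tau)\sqrt\tau\tanh(a\sqrt\tau)$. Cauchy's estimate gives $|\alpha'(\tau)|\le C_1\tau^{-3/2}$, with $C_1$ independent of $L$. Integrating,
$$
\eps/4=a_2-a_1\le2C_1/\sqrt{\tau_0}=2C_1\eps/L.
$$
This is false for $L:=8C_1+3$.

\smallskip
\noindent{\em Step 2: $B(\tau_0)\ge1/C$.} Consider the cross-ratio
$$
R(w,s):=\frac{w-N_{a_1}}{w-N_{a_2}}\cdot\frac{N_{a_3}-N_{a_2}}{N_{a_3}-N_{a_1}}=1+\frac{w-N_{a_3}}{w-N_{a_2}}\cdot\frac{N_{a_1}-N_{a_2}}{N_{a_3}-N_{a_1}}.
$$
Since $bK\le1$, the $N_{a_i}$ have no zeros in $\Pi_{K^2}$. Moreover,
\begin{equation}\label{eq_diff}
N_{\ta}-N_a=2\sinh\big(\tfrac12(\ta+a)z\big)\sinh\big(\tfrac12(\ta-a)z\big)
\end{equation}
shows that each of their differences has just one zero there, a simple one at $0$. So $X(s):=R(f(s),s)$ and $Y(s):=R(0,s)$ are real and holomorphic in $\Pi_{K^2}$, omit $0$ and $1$, and agree at the nodes.

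By M\"obius invariance, the hyperbolic distance between $X(\tau_0)$ and $Y(\tau_0)$ equals that between $(f/N_{a_1})(\tau_0)$ and $0$ in the sphere punctured at the three points $(N_{a_i}/N_{a_1})(\tau_0)$. These points are
$$
\cosh t+\tanh(a_1\sqrt{\tau_0})\sinh t,\qquad t=0,\ L/4,\ L/2.
$$
They range over a fixed compact family of triples of distinct points of $[1,\infty)$. So the hyperbolic density has an absolute positive lower bound on $\Delta(0,\frac12)$. By Step~1 the distance is at least $1/C$, and Lemma~\ref{lem_lift} gives the claim.

\smallskip
\noindent{\em Step 3: Conclusion.} As $K^2\le\eps^{-2}\le\tau_0$ and $\sum_{s_j>-K^2}(K^2+s_j)\ge\frac{2}{3\pi}K^3$,
$$
\frac1C\le B(\tau_0)=\prod_{s_j>-K^2}\Big(1-\frac{2(K^2+s_j)}{\tau_0+s_j+2K^2}\Big)\le\exp\Big(-\frac{4K^3}{9\pi\tau_0}\Big).
$$
Thus $K^3\le C\tau_0\le C\eps^{-2}$.
\end{proof}

\begin{proposition}\label{prop_construct}
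There is an absolute constant $\eta_0\in(0,1)$ such that if $2\le K\le1/b$ and $\eps^2K^3\le\eta_0$, then $\Gamma(I)\ge K^2$.
\end{proposition}
\begin{proof}
Let $R:=2K^3$ and $\Phi(s):=\exp\sqrt{1+\eps^2s}$. If $\eta_0\le\frac18$, then $\Phi$ is holomorphic in $\Pi_{K^2}$ and near the disc $|s|\le2R$, and $|\Phi|\le C$ on this disc. By \eqref{eq_x}, $|\Phi|\ge e^{\eps x}$. There are at most $K$ nodes in $\Pi_{K^2}$, so $|1/B|\le(1+2/K)^K\le e^2$ for $|s|\ge R$. Let
$$
S(s):=\sum_{s_j>-K^2}\frac{\Phi(s_j)}{B'(s_j)(s-s_j)}.
$$
For $|s|\ge2R$ we have $S(s)=\frac1{2\pi i}\int_{|u|=R}\frac{\Phi(u)\,du}{B(u)(s-u)}$, so $|S(s)|\le CR/|s|$. The function $S-\Phi/B$ is holomorphic in $|s|\le2R$ and bounded by $C$ on the boundary circle, and hence inside. As $|B|\le1$ in $\Pi_{K^2}$, we conclude that
$$
|BS|\le C\min\{1,R/|s|\}\qquad\text{in }\Pi_{K^2}.
$$

Let $a:=b-\eps$. As $aK\le1$, in $\Pi_{K^2}$ we have $|\tanh(az)|\le C$, and so $|1/N_a|\le Ce^{-ax}$. The function $V:=-BS/(\Phi N_a)$ therefore satisfies conditions (1) and (3) of Proposition~\ref{prop_suf}. For $\ta\in I$ we have $|N_{\ta}-N_a|\le\eps|z|e^{bx}$, and hence
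$$
|V(N_{\ta}-N_a)|\le C\eps|z|\min\{1,R/|s|\}\le C\eps\sqrt R\le C\sqrt{\eta_0}.
$$
This gives condition (2) if $\eta_0$ is small enough.
\end{proof}

\begin{theorem}\label{thm_layer}
There is an absolute constant $C$ such that for all $0<\eps\le b\le1$,
$$
C^{-1}\min\{\eps^{-4/3},b^{-2}\}\le\Gamma([b-\eps,b])\le C\min\{\eps^{-4/3},\,b^{-2}+\log^2\eps\}.
$$
In particular, both $\Gamma([0,\eps])$ and $\sup_b\Gamma([b-\eps,b])$ are of order $\eps^{-4/3}$.
\end{theorem}
\begin{proof}
For the lower bound, let $K:=\eta_0^{1/3}\min\{\eps^{-2/3},1/b\}$. If $K\ge2$, use Proposition~\ref{prop_construct}. Otherwise, $\Gamma(I)\ge\Gamma([0,1])=\lambda_*^2\ge\lambda_*^2K^2/4$.

In view of Proposition~\ref{prop_log}, it remains to show that $K\le C\eps^{-2/3}$ whenever $K^2$ is attainable. If $K\le1/b$, this is Proposition~\ref{prop_trap}. Otherwise $b^{-2}$ is attainable, so the same proposition gives $1/b\le C\eps^{-2/3}$. Proposition~\ref{prop_log} then yields $K\le C(1/b+\log(1/\eps))\le C\eps^{-2/3}$.
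\end{proof}

\section{Computation of $\Gamma$ and $\Gamma_\nu$ near a fixed position}\label{S6}

\noindent Call $a\in(0,1]$ \emph{regular} if it is a quotient of two odd integers, or if it is irrational and $\log|\cos(\pi ja)|=o(j)$ as $j\to\infty$. Almost every $a$ is regular by the Borel--Cantelli lemma, and so is every algebraic irrational by Liouville's inequality. Some restriction is needed: if $\cos(\pi ja)=0$ for an $a\in I$, then Proposition~\ref{prop_nec} gives $\Gamma(I)\le\pi^2j^2$. For regular $a$,
\begin{equation}\label{eq_eta}
\eta_K:=\tfrac14\min_{0\le j\le K}|\cos(\pi ja)|=e^{-o(K)}\qquad(K\to\infty).
\end{equation}

The next two propositions show that the interpolation conditions $VN_a=-1$ cost $e^{(1+\sigma)\psi K}$, to exponential order, in the norm with weight $e^{\sigma x}$. The true problem corresponds to $\sigma=a$, and the $\nu$-metric test to $\sigma=1$.

\begin{proposition}\label{prop_upper}
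Let $a$ be regular, $\sigma\in[0,1]$ and $\delta\in(0,1)$. For all large $K$ there is a real $V$, holomorphic in $\Pi_{K^2}$ and continuous in its closure, with $VN_a=-1$ at the nodes in $\Pi_{K^2}$, and
$$
(1+|z|)\,|V|\,e^{(\sigma+\delta)x}\le e^{(1+\sigma+3\delta)\psi K}.
$$
\end{proposition}
\begin{proof}
With $\vartheta:=1+\sigma+2\delta$, the function
$$
V(s):=-\sum_{s_j>-K^2}\frac{D(s)\,e^{\vartheta(\Psi_K(s_j)-\Psi_K(s))}}{N_a(s_j)D'(s_j)(s-s_j)}
$$
takes the required values. If $\im z\ge0$, then $|z|\le|z+i\pi j|$ and $|\sinh z|\le|z-i\pi j|e^x$. By this and symmetry, $|D(s)/(s-s_j)|\le e^x$. Lemma~\ref{lem_psi} now gives $|V|\le CK\eta_K^{-1}e^{\vartheta\psi K}e^{-(\sigma+2\delta)x}$. By \eqref{eq_x}, $(1+|z|)e^{-\delta x}\le C(K+1/\delta)$, and the claim follows from \eqref{eq_eta}.
\end{proof}

\begin{proposition}\label{prop_lower}
Let $a$ be regular, $\sigma\in[0,1]$, $\delta\in(0,1)$, and let $q\ge0$ be an integer. The following holds for all large admissible $\kappa$. If $V$ is holomorphic near $\overline{\Pi_{\kappa^2}}$, $DV$ is bounded in $\Pi_{\kappa^2}$, $VN_a=-1$ at the nodes in $\Pi_{\kappa^2}$, and $|V|e^{\sigma x}\le\Lambda|s|^q$ on $L_\kappa$, then $\Lambda\ge e^{(1+\sigma-\delta)\psi\kappa}$.
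\end{proposition}
\begin{proof}
Choose an integer $m\ge0$ and an odd integer $l$ such that
$$
\beta:=(2m+1)a-l\ \text{ satisfies }|\beta|<\delta/2,\qquad ra\notin\mZ\ \text{ for }r=1,\dots,m.
$$
For irrational $a$ this is possible since the numbers $(2m+1)a$ are dense modulo $2$. For rational $a$, write $a=l/(2m+1)$ in lowest terms. Let $\vartheta:=1+\sigma-|\beta|$ and
$$
\Xi(s):=\frac{V(s)\cosh(\beta z)\,e^{\vartheta\Psi_\kappa(s)}}{D(s)\,(s+2\kappa^2)^{q+2}}.
$$
The factor $\cosh(\beta z)$ is there to prevent cancellation among the residues. By \eqref{eq_line}, $|\Xi|\le C\Lambda|s|^{-2}$ on $L_\kappa$. Since $DV$ is bounded and $\vartheta+|\beta|\le2$, we have $\Xi=O(|s|^{-2})$ at infinity in $\Pi_{\kappa^2}$. So the sum of the residues of $\Xi$ in $\Pi_{\kappa^2}$ has modulus at most $C\Lambda$.

As $\cos(\pi j\beta)=(-1)^j\cos((2m+1)\pi ja)$, this sum equals
$$
-\frac{e^{\vartheta\psi\kappa}}{(2\kappa^2)^{q+2}}\,\Sigma_\kappa,\qquad\Sigma_\kappa:=\sum_{j\in\mZ,\ \pi|j|<\kappa}G_{|j|}\frac{\cos((2m+1)\pi ja)}{\cos(\pi ja)},
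$$
where
$$
G_j:=e^{\vartheta(\Psi_\kappa(s_j)-\psi\kappa)}\Big(1+\frac{s_j}{2\kappa^2}\Big)^{-q-2}>0.
$$
The two factors of $G_j$ are monotone in $j$, with values in $(0,1]$ and $[1,2^{q+2}]$. So the $G_j$ and their total variation are bounded independently of $\kappa$. For fixed $j$, $\Psi_\kappa(s_j)-\psi\kappa=O(1/\kappa)$, and so $G_j\to1$ as $\kappa\to\infty$. Now insert the identity
$$
\frac{\cos((2m+1)u)}{\cos u}=\sum_{r=-m}^m(-1)^{m+r}e^{2iru}
$$
into $\Sigma_\kappa$. The term $r=0$ contributes $\pm\sum G_{|j|}$, whose modulus tends to infinity. The other terms stay bounded by Abel summation, since $ra\notin\mZ$. Thus $|\Sigma_\kappa|\ge1$ for large $\kappa$. As $\vartheta>1+\sigma-\delta/2$, the claim follows.
\end{proof}

\begin{theorem}\label{thm_interior}
Let $a\in(0,1]$ be regular. Then, uniformly over the intervals $I\subset[0,1]$ of length $\eps$ containing $a$,
$$
\Gamma(I)=(1+o(1))\Big(\frac{\log(1/\eps)}{(1+a)\psi}\Big)^2\qquad\text{as }\eps\to0.
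$$
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1)$. If $K^2$ is attainable and $K$ exceeds a constant depending only on $a$ and $\delta$, then Proposition~\ref{prop_poly}, and Proposition~\ref{prop_lower} with $\sigma=a$, give
$$
(1+a-\delta)\,\psi\cdot(K-4)\le\log\big(1/(a^2\eps)\big).
$$

Conversely, let $\eps<\delta$ be small, and put $K:=\log(1/\eps)/((1+a+4\delta)\psi)$. Take $V$ from Proposition~\ref{prop_upper} with $\sigma=a$. For $\ta\in I$ we have $|N_{\ta}-N_a|\le\eps|z|e^{bx}$, and $b<a+\delta$. So $|V(N_{\ta}-N_a)|\le e^{-\delta\psi K}<1$, and $|V|e^{bx}\to0$ at infinity. By Proposition~\ref{prop_suf}, $\Gamma(I)\ge K^2$. As $\delta$ was arbitrary, the theorem follows.
\end{proof}

\begin{theorem}\label{thm_nu}
\leavevmode
\begin{enumerate}
\item For every $I$ and every $a\in I$, $\ \Gamma_\nu(a,I)\le C\log^2(2/\eps)$.
\item If $a$ is regular, then uniformly over $I\ni a$, as $\eps\to0$,
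$$
\Gamma_\nu(a,I)\sim\Big(\frac{\log(1/\eps)}{2\psi}\Big)^2,\qquad\text{and so}\qquad\frac{\Gamma_\nu(a,I)}{\Gamma(I)}\longrightarrow\frac{(1+a)^2}4.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Step 1: Upper bounds.} Suppose that $c$ passes the test defining $\Gamma_\nu$ at $\gamma=K^2$, with $K\ge10$. Then Proposition~\ref{prop_nec} applies. Choose $\ta\in I$ with $|\ta-a|\ge\eps/2$. At the point of $\partial\Pi_\gamma$ where $z=1+i\sqrt{K^2+1}$, we have $|D|\le CK$ and $|p_a|,|p_{\ta}|\le1$. By \eqref{eq_diff} and the inequality $|\sinh w|\ge|\re w|$, also $|N_{\ta}-N_a|\ge\frac12|\ta^2-a^2|$ there. Hence
$$
\sup_{\Pi_\gamma}|DV_a|\le\frac1{\mu_\gamma(p_a,c)}<\frac1{d_\gamma(p_a,p_{\ta})}\le\frac{CK}{\eps\max\{a,\eps\}}.
$$
Take an admissible $\kappa\in[K-4,K-1]$. By \eqref{eq_line},
$$
|V_a|e^x\le\Lambda:=\frac{CK}{\eps\max\{a,\eps\}}\qquad\text{on }L_\kappa.
$$
The maximum principle for the bounded function $V_ae^{\Psi_\kappa}$, evaluated at $0$, gives $e^{\psi\kappa}\le CK\eps^{-2}$. This proves (1). If $a$ is regular, then Proposition~\ref{prop_lower} with $\sigma=1$ and $q=0$ gives $e^{(2-\delta)\psi\kappa}\le CK/(a\eps)$ for large $K$. This is the upper bound in (2).

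\smallskip
\noindent{\em Step 2: A controller.} Let $a$ be regular and $\delta\in(0,1)$. For small $\eps$, let $K$ be the largest element of $\pi(\mZ+\frac12)$ with $\eps\le e^{-(2+4\delta)\psi K}$, and put $\gamma:=K^2$. Take $V$ from Proposition~\ref{prop_upper} with $\sigma=1$, and let $c:=DV/(1+N_aV)$. Then
$$
H(p_a,c)=\begin{bmatrix}-N_aV&p_a(1+N_aV)\\-DV&1+N_aV\end{bmatrix}
$$
is bounded and holomorphic in $\Pi_\gamma$. By \eqref{eq_line}, $|p_a|\le C$ on $L_K$. So the maximum principle gives $\mu_\gamma(p_a,c)\ge C^{-1}e^{-(2+3\delta)\psi K}$.

\smallskip
\noindent{\em Step 3: The $\nu$-distance.} Let $T:=(|N_a|^2+|D|^2)^{1/2}$ and $s\in\overline{\Pi_\gamma}$. If $\dist(z,i\pi\mZ)\ge\eta_K$, then $|D|\ge C^{-1}\eta_K|z|e^x$ by \eqref{eq_sinh}. Otherwise $x<\frac14$, $|z|\le K+1$, and $|N_a|\ge4\eta_K-2\eta_K$. In both cases $T>0$ and $|z|e^x\le CK\eta_K^{-1}T$. Thus for $\ta\in I$,
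$$
|N_{\ta}-N_a|\le\eps|z|e^x\le hT,\qquad h:=C\eps K/\eta_K.
$$
By \eqref{eq_eta} and Step~2, $h<\min\{\frac12,\mu_\gamma(p_a,c)\}$ for small $\eps$. As in \cite{Sas}, we check the index condition through a real part:
$$
\re(\overline{N_a}N_{\ta}+|D|^2)\ge T^2/2>0\qquad\text{in }\overline{\Pi_\gamma}.
$$
Dividing $N_a$, $N_{\ta}$, $D$ by $re^r$, where $r=\sqrt{s+\gamma+1}$, gives elements of $A_\gamma$ with the values $0$, $0$, $\frac12$ at $\infty$. By the last display they form coprime factorisations, and the winding number condition holds. Therefore
$$
d_\gamma(p_a,p_{\ta})=\sup_{L_K}\frac{|D|\,|N_{\ta}-N_a|}{T\,(|N_{\ta}|^2+|D|^2)^{1/2}}\le h<\mu_\gamma(p_a,c).
$$
So $\Gamma_\nu(a,I)\ge K^2$. As $\delta$ was arbitrary, (2) follows.
\end{proof}

\noindent{\bf Numerical values.} The following approximations are not used in any proof. Expanding the integrals in \eqref{eq_lambda} and \eqref{eq_M} in powers of $1/M$ and $1/\sqrt{M^2-1}$ gives $M_*\approx4.733$ and $\lambda_*\approx2.083$. So $\Gamma([0,1])\approx4.338$, and Theorem~\ref{thm_exact} covers $b\ge\lambda_*/\pi\approx0.663$. With $\psi\approx0.7935$, the limits as $\eps\to0$ at some regular positions are as follows.

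\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$a$&$1/5$&$1/3$&$3/5$&$1$\\\hline
$\lim\Gamma(I)/\log^2\eps$&$1.103$&$0.893$&$0.620$&$0.397$\\\hline
$\lim\Gamma_\nu(a,I)/\Gamma(I)$&$9/25$&$4/9$&$16/25$&$1$\\\hline
\end{tabular}
\end{center}

\end{document}
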